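# Two Labels Are Enough: The Exact Value of Labels for Class-Imbalanced Concentric Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Xu explain the benefit of self-supervision on imbalanced data using two concentric Gaussian classes and a black box that supplies the squared norm of the input. We ask what labels are worth when this norm must be learned: the classes are $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\beta\Sigma)$, with $\Sigma$ arbitrary and unknown. Given $N$ labeled examples in dimension $d$, the minimax balanced error $R$ does not depend on the class proportions. For $d\ge N$ it is asymptotic to an explicit multiple of $N^{-1/2}\big(\sqrt\beta\log\beta/(\beta-1)\big)^{N/2}$. In that regime the minimax error is at least $1/4$ with no labels, $(3/2+o(1))R$ with one label, and $(1+o(1))R$ with two. Two labels suffice whenever $N$ and $d$ both grow, even if they come from the same class. If both classes are known to occur and $\min(N,d)\ge C\log N$, no labels are needed, and the logarithmic condition is necessary. All upper bounds are attained in polynomial time by minimizing a next-coordinate prediction loss, which is submodular in the missing labels.

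## 1 Introduction

On long-tailed data, labels carry both information and bias. Yang and Xu [1] showed empirically that it helps to learn a representation without the labels first. Their explanation uses the classes $\mathcal N(0,\sigma^2I_d)$ and $\mathcal N(0,\beta\sigma^2I_d)$. Linear classifiers fail on this model. If a self-supervised black box returns $Z=k_1\|X\|^2+k_2$, however, a threshold on $Z$ has error exponentially small in $d$.

The black box leaves the main comparison undecided. The norm is the right feature only in coordinates where the data are isotropic. A learner who is not given these coordinates has to find the feature from the training set, and labels might help with that. The training set may also be smaller than the dimension: the most imbalanced SVHN set in [1] has 2,478 images with 3,072 coordinates each. This leads to our question:

> *When the representation has to be learned from the imbalanced sample itself, how much is each label worth?*

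We answer it in the model of [1], observed through an unknown invertible linear map. The errors involved are exponentially small, and we compare them up to a factor $1+o(1)$.

Labels have a definite positive value. Without any, the worst-case error is constant. When $d\ge N$, the first label makes it exponentially small and the second removes a further third of it. All remaining labels together improve it only by a factor $1+o(1)$. In high enough dimension, even the first two can be replaced by the knowledge that a minority example exists.

**Contributions.** **(i)** We find the exact minimax error with all labels, and its sharp asymptotics for $d\ge N$. **(ii)** We show that two labels match all labels at every growth rate of $N$ and $d$, and that one label does not. **(iii)** We give polynomial-time label-free classifiers that match the fully supervised error, or its exponent when $\beta$ is unknown. The main tools are a bound on Harish-Chandra's function of $GL_n(\mathbb R)$ that is uniform in $n$, and an isoperimetric comparison between one and two wrong labels.

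## 2 Imbalanced Learning with All Labels

### 2.1 Theoretical Setup

Fix $\beta>1$, known until Theorem 4, and put $\lambda=\log\beta$. The training labels $y_1,\dots,y_N\in\{\pm1\}$ are arbitrary and deterministic, with class sizes $N_+$ and $N_-$. The test example has index $n=N+1$ and a uniformly random label, as in the balanced evaluation of [1]. Given the labels, the inputs are independent, with

$$X_i\sim\mathcal N(0,e^{t_i}\Sigma),\qquad t_i=\lambda\,\mathbf 1\{y_i=-1\},\qquad i=1,\dots,n.$$

Here $\Sigma$ is an unknown positive definite $d\times d$ matrix. For a possibly randomized classifier $f$, let $\mathrm{err}_f(y,\Sigma)$ be its probability of error, including the randomness of the training inputs. Define

$$R_k=\inf_f\ \sup_{y,\Sigma}\ \mathrm{err}_f(y,\Sigma),$$

where $f$ sees all inputs but only the labels $y_1,\dots,y_k$. Write $R=R_N$ and $m=\min(N,d)$.

Let $w_k=1$ for $k<m$ and $w_m=(n-m+1)/2$. For $u$ uniform on the unit sphere of $\mathbb R^n$, set $h_k=u_1^2+\dots+u_k^2$ and

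$$\ell_\mu(u)=-\frac{m\mu}{2}-\sum_{k=1}^m w_k\log\big(1-(1-e^{-\mu})h_k\big).\tag{1}$$

Finally let $S(x)=\sinh(x/2)/(x/2)$, so that $S(\lambda)=(\beta-1)/(\sqrt\beta\log\beta)$.

**Theorem 1.** *For every fixed $y$, the minimax error over $\Sigma$ with all labels equals $R=\frac12\mathbb E\min(1,e^{\ell_\lambda(u)})$. It satisfies*

$$\tfrac14\cosh(\lambda/2)^{-m}\le R\le\tfrac12S(\lambda)^{-(m-1)/2}.$$

*If $d\ge N\to\infty$, then*

$$R=(1+o(1))\,\frac2\lambda\sqrt{\frac{3}{\pi N}}\;S(\lambda)^{-(N-1)/2}.$$

**Interpretation.** (1) *The imbalance ratio does not enter.* A labeled example can be rescaled to either class, so every example is equally useful. (2) *Learning the norm replaces $d$ by $\min(N,d)$.* The exponential decay in $d$ found in [1] stops at $d=N$. Beyond that point, each example multiplies the error by the square root of the ratio of the geometric to the logarithmic mean of the two variances.

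### 2.2 Self-Supervised Framework

**The pretext task.** Predict each coordinate from the preceding ones, giving each example its own noise level. For $t\in\mathbb R^n$, let

$$\mathrm{RSS}_k(t)=\min_{\theta\in\mathbb R^{k-1}}\sum_{i=1}^ne^{-t_i}\Big(X_{ik}-\sum_{j<k}\theta_jX_{ij}\Big)^2,$$

$$\mathcal L(t)=\frac m2\sum_{i=1}^nt_i+\sum_{k=1}^m\frac{n+m+1-2k}{2}\log \mathrm{RSS}_k(t).$$

**The classifier.** Let $\mathcal T$ be the set of patterns $t\in\{0,\lambda\}^n$ consistent with what is known about the labels. The classifier $f_{\mathcal T}$ finds a minimizer $\hat t$ of $\mathcal L$ over $\mathcal T$ and predicts $-1$ if $\hat t_n>0$. The test input takes part in the minimization.

**Proposition 1.** *For every $\mu>0$, the function $I\mapsto\mathcal L(\mu\mathbf 1_I)$ on subsets of $\{1,\dots,n\}$ is submodular. Every classifier below can be computed with polynomially many evaluations of $\mathcal L$ and arithmetic operations.*

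**Simpler representations fail.** As $\Sigma$ approaches rank one, a rule based on the Euclidean norms $\|X_i\|$ faces a one-dimensional problem, so its worst-case error is constant. A rule invariant under all invertible linear maps, such as whitening followed by a norm, has error $1/2$ when $d>N$. Indeed, almost all data matrices then lie in one orbit [3].

## 3 A Closer Look at the Value of Each Label

**Theorem 2.** *We always have $R_0\ge1/4$. As $\min(N,d)\to\infty$,*

$$\frac{R_2}{R}\to1,\qquad \frac32-o(1)\le\frac{R_1}{R}\le2+o(1).$$

*If moreover $d\ge N$, then $R_1/R\to3/2$. The upper bounds are attained by $f_{\mathcal T}$, applied to a subsample when $d$ is very small compared with $N$.*

**Interpretation.** (1) *The two labels need not represent both classes.* The minority class may be absent from the training set altogether. (2) *One label falls short because of extreme imbalance.* The learner must decide whether the single labeled example has the same class as the other training examples, which is as hard as classifying the test point. (3) *Pseudo-label mistakes are not simply negligible.* The chance of mislabeling some training example can be of order $NR$. The proof shows that a training mistake together with a test mistake is much rarer than a test mistake alone.

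## 4 Imbalanced Learning without Labels

The obstruction behind $R_0\ge1/4$ is a training set containing one class only. We now assume that $N_+,N_-\ge1$, which still allows imbalance ratio $N-1$. Let $\mathcal T$ consist of the patterns that are not constant on the training set.

**Theorem 3.** *There are constants $c,C>0$, depending only on $\beta$, with the following properties.*

*(a) If $m\ge C\log N$, the label-free classifier $f_{\mathcal T}$ satisfies $\mathrm{err}_{f_{\mathcal T}}(y,\Sigma)\le(1+e^{-cm})R$ for all $\Sigma$ and all $y$ with $N_+,N_-\ge1$.*

*(b) If $N\to\infty$ and $d\le c\log N$, every label-free classifier has error at least $1/4-o(1)$ for some $\Sigma$ and some $y$ with exactly one minority example.*

The threshold classifier of [1] is not told $\beta$. To remove this knowledge too, take $\mathcal T=\bigcup_\mu\{0,\mu\}^n$, with $\mu$ ranging over $\{j/n^2:1\le j\le n^3\}$.

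**Theorem 4.** *Let $d\ge N$, and let $\min(N_+,N_-)\to\infty$ at any rate. This classifier uses neither labels nor $\beta$, and its error is $S(\lambda)^{-(1+o(1))N/2}$ uniformly in $\Sigma$.*

**Interpretation.** Under extreme imbalance, dimension of order $\log N$ separates the two views of labels in [1]. Below it, labels are indispensable, because a lone minority example cannot be detected. Above it, they change the optimal error by an exponentially small fraction.

## 5 Related Work

**Imbalanced Learning.** The model comes from [1], whose guarantee assumes the black-box feature, $\beta>3$, and labels from both classes. Liu et al. [7] study the robustness of self-supervision to imbalance in a different model.

**Semi-Supervised Learning.** Castelli and Cover [2] introduced the label-by-label comparison. With infinitely many unlabeled examples and Bayes error $R^*$, they show that one label gives error $2R^*(1-R^*)$. In our problem the sample can be too small to estimate the class distributions. Minimax results for Gaussian mixtures, such as [8] on semi-supervised learning and [9] on clustering with unknown covariance, concern classes with different means.

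**Unknown Covariance.** Cuesta-Albertos and Dutta [4] classify Gaussian processes with proportional covariances consistently, using labeled samples and a slowly growing number of principal components. Hoff [3] shows that fully invariant tests of row covariance are trivial when $n\le d$. Tyler's estimator, which also allows each example its own scale, needs more examples than dimensions; see [10] for optimal bounds. I know of no earlier sharp error for the present problem, with or without labels.

**Borrowed Tools.** Using the triangular group in place of the full linear group is Stein's idea, and his counterexample to the Hunt–Stein theorem already involves proportional covariances [5]. The weights in $\mathcal L$ are those of James and Stein [6], and Lemma 1 is an instance of this classical reduction. The integral over interlacing arrays in Lemma 2 is the known branching formula for spherical functions [11, 12]. I have not found the inequality derived from it in the literature.

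## 6 Conclusion

For concentric Gaussians with unknown covariance, two labels and a self-supervised loss achieve the fully supervised minimax error, whatever the imbalance. Two constants remain undetermined: the limit of $R_1/R$ when $d<N$, and the constant in the logarithmic threshold of Theorem 3.

## Broader Impact

These results concern a Gaussian model and the worst case over $\Sigma$. They do not show that labels for rare classes are unnecessary in applications, where classes differ in more than scale.

# Appendices

## A Preliminaries and Proof of Proposition 1

Constants $c,C>0$ depend only on $\beta$, or on $\mu,\mu'$ in Lemma 3, and may change from line to line. We allow any $t\in\mathbb R^n$ and write the data matrix as $X=D^{1/2}GA$. Here $D=\mathrm{diag}(e^{t_i})$, the matrix $G$ is standard Gaussian, and $\Sigma=A^\top A$ with $A$ upper triangular with positive diagonal. A subscript $[k]$ selects the first $k$ columns.

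Since $\prod_{j\le k}\mathrm{RSS}_j(t)=\det(X_{[k]}^\top D^{-1}X_{[k]})$, we have

$$\mathcal L(t)=\frac m2\sum_it_i+\sum_{k=1}^mw_k\log\det(X_{[k]}^\top D^{-1}X_{[k]}).\tag{2}$$

**Proof of Proposition 1.** Let $M=\sum_ie^{-t_i}x_ix_i^\top$. For $i\ne j$,

$$\partial_i\partial_j\log\det M=-e^{-t_i-t_j}(x_i^\top M^{-1}x_j)^2\le0.$$

By (2), $\mathcal L$ is submodular. Fixing some coordinates preserves submodularity, and submodular functions can be minimized in strongly polynomial time [13]. Theorem 3 needs $2(N-1)$ minimizations, one for each way of forcing $t_j\ne t_1$ with $2\le j\le N$. Theorem 4 needs $n^3$. ∎

The *frame* of $X$ is the $n\times m$ matrix $Q$ obtained from $X_{[m]}$ by Gram–Schmidt, where $m=\min(n-1,d)$.

**Lemma 1.** *(a) The law $\mathbb P_t$ of $Q$ does not depend on $\Sigma$. Its density with respect to the uniform law is*

$$p_t(Q)=e^{-\frac m2\sum_it_i}\prod_{k=1}^m\Delta_k^{-w_k}=e^{\mathcal L(0)-\mathcal L(t)},\qquad\Delta_k=\det(Q_{[k]}^\top D^{-1}Q_{[k]}).$$

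*(b) Given finitely many patterns $t$ and $\delta>0$, there are a prior on $\Sigma$ and a Markov kernel, neither depending on $t$, such that the kernel sends each $\mathbb P_t$ to within total variation $\delta$ of the marginal law of $X$.*

**Proof.** (a) Multiplying by $A$ does not change $Q$, so take $A=I$. Condition on the first $k-1$ columns, and let $B$ be an orthonormal basis of their orthogonal complement. The next column of $Q$ is $Bv$, where $v$ is the direction of a $\mathcal N(0,V)$ vector with $V=B^\top DB$. This direction has density

$$(\det V)^{-1/2}(v^\top V^{-1}v)^{-(n-k+1)/2}.$$

Now $V^{-1}$ is the Schur complement of the block $Q_{[k-1]}^\top D^{-1}Q_{[k-1]}$ in $D^{-1}$. Hence $\det V=\Delta_{k-1}\det D$ and $v^\top V^{-1}v=\Delta_k/\Delta_{k-1}$, with $\Delta_0=1$. Multiplying over $k$ gives the first formula, and (2) gives the second.

(b) First let $d\le n$. The triangular group is solvable, hence amenable. By Reiter's condition [14], it carries probability measures $\pi_j$ with $\|T\pi_j-\pi_j\|_{TV}\to0$ for every group element $T$. Draw $A\sim\pi_j$, and take the QR factorization $D^{1/2}G=\bar QT$. By dominated convergence, $X=\bar Q(TA)$ is within $o(1)$ in total variation of $\bar QA$. The matrix $\bar Q$ equals $Q$ if $d<n$. If $d=n$, it is $Q$ with one more column, determined up to a fair sign. So $\bar QA$ can be generated from $Q$ without knowing $t$.

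For $d>n$, build the first $n$ columns $X'$ in this way and append $X'W+\eta D^{1/2}G'$, with $W,G'$ independent standard Gaussian matrices. Given $(A,W)$, this is an instance of the model. Given $X'$, the new columns are i.i.d. $\mathcal N(0,X'X'^\top+\eta^2D)$. As $\eta\to0$, this converges in total variation to a law that does not involve $t$. ∎

With $d$ fixed, define

$$O_n(\tau)=\int\min(p_0,p_\tau),\qquad H_n(\tau)=\int\sqrt{p_0p_\tau},\qquad\epsilon_n(\mu)=O_n(\mu e_n).$$

Then $O_n\le H_n$, and $O_n(\tau)$ is the least sum of the two error probabilities of a test between $\mathbb P_0$ and $\mathbb P_\tau$. We use three facts.

- **Translation.** Sending $Q$ to the frame of $D^{-1/2}Q$ is a bijection that carries $\mathbb P_{t+\tau}$ to $\mathbb P_\tau$. Thus $\mathbb P_t(p_{t+\tau}\ge p_t)\le O_n(\tau)$. Both $O_n$ and $H_n$ are unchanged by negating $\tau$, permuting it, or adding a constant to it.
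- **Deletion.** The frame of a subset of rows is a function of $Q$, so deleting rows cannot decrease $O$ or $H$. Disjoint subsets have independent frames, so $H_n(\tau)\le\prod_IH_{|I|}(\tau_I)$ for any partition of the rows.
- **One spike.** For $t=\mu e_n$ we have $\Delta_k=1-(1-e^{-\mu})\sum_{j\le k}Q_{nj}^2$. Under $\mathbb P_0$, therefore, $\log p_{\mu e_n}$ has the law of $\ell_\mu(u)$, and $\epsilon_n(\mu)=\mathbb E\min(1,e^{\ell_\mu})$. For $\mu\ne0$ this law has no atoms, since $\ell_\mu$ is strictly monotone in $h_m$.

## B Proof of Theorem 1

With all labels known, $\mathcal T$ consists of two patterns differing by $\lambda e_n$. By Lemma 1(a), $f_{\mathcal T}$ is their likelihood ratio test based on $Q$. Its error is $\frac12\epsilon_n(\lambda)$ for every $y$ and $\Sigma$. By Lemma 1(b), no classifier has a smaller worst-case error. So $R=\frac12\epsilon_n(\lambda)$.

This expression depends on $d$ only through $m$. For the lower bound, take $d=m$ and reveal $\Sigma$. The two classes have Hellinger affinity $\cosh(\lambda/2)^{-m/2}$, and Le Cam's inequality $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$ gives the claim.

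Now let $m=n-1$, so that all $w_k=1$. The $n$ increments of $0=h_0<\dots<h_n=1$ have the Dirichlet$(\frac12,\dots,\frac12)$ law. Put $a=1-e^{-\lambda}$ and substitute $1-ah_k=e^{-\lambda v_k}$. The increments $\delta_k=v_k-v_{k-1}$ again sum to one, and

$$h_k-h_{k-1}=\frac\lambda a\,e^{-\lambda(v_{k-1}+v_k)/2}\,\delta_kS(\lambda\delta_k),\qquad dh_k=\frac\lambda ae^{-\lambda v_k}dv_k.$$

Also $\ell_\lambda=\lambda W$, where $W=\sum_kc_k\delta_k$ and $c_k=\frac{n+1}2-k$. Using $\lambda/a=e^{\lambda/2}/S(\lambda)$, we find that the density of $\delta$ relative to the same Dirichlet law is

$$S(\lambda)^{-(n-2)/2}e^{-\lambda W/2}\,\Pi,\qquad\Pi=\prod_kS(\lambda\delta_k)^{-1/2}.$$

Hence, with $\delta$ Dirichlet on the right side,

$$\epsilon_n(\lambda)=S(\lambda)^{-(n-2)/2}\,\mathbb E\big[e^{-\lambda|W|/2}\,\Pi\big].\tag{3}$$

Since $\Pi\le1$, deleting all but $m+1$ rows gives the upper bound for every $d$. Reversing the order of $\delta$ negates $W$ and fixes $\Pi$. This shows that

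$$\mathbb P(\ell_\lambda>0)=\mathbb P(\ell_{-\lambda}>0)=\tfrac12\epsilon_n(\lambda)\qquad(d\ge N),\tag{4}$$

where we also used that these two probabilities sum to $\epsilon_n(\lambda)$.

It remains to evaluate (3). As $\log S(x)\le x^2/24$ and $\mathbb E\sum\delta_k^2=3/(n+2)$, dropping $\Pi$ changes the expectation by $O(1/n)$. Write $\delta_k=g_k^2/\|g\|^2$ with $g$ standard Gaussian, and let $V=\sum c_kg_k^2$. The $c_k$ are symmetric about zero, so Fourier inversion gives, for $b>0$,

$$\sqrt n\,\mathbb Ee^{-b|V|/n}=\frac1\pi\int_{\mathbb R}\frac{b}{b^2+z^2/n}\prod_k\Big(1+\frac{4z^2c_k^2}{n^3}\Big)^{-1/4}dz.$$

The product tends to $e^{-z^2/12}$, because $\sum c_k^2=n(n^2-1)/12$. For large $n$, at least $n/3$ of the $|c_k|$ are at least $n/4$, so the product is at most $(1+z^2/48)^{-1}$. The right side therefore tends to $\frac2b\sqrt{3/\pi}$.

Finally, $W=V/\|g\|^2$, and $\|g\|^2/n$ lies in any fixed neighborhood of $1$ outside an exponentially unlikely event. Sandwiching with $b$ near $\lambda/2$ gives $\sqrt n\,\mathbb Ee^{-\lambda|W|/2}\to\frac4\lambda\sqrt{3/\pi}$. ∎

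## C Bounds on Competing Label Patterns

Let $\varphi=\log S$, an even function that increases on $[0,\infty)$. Put $F(\tau)=\sum_{i<j}\varphi(\tau_i-\tau_j)$. For $d\ge n-1$, $H_n$ is Harish-Chandra's function $\Xi$ of $GL_n(\mathbb R)$.

**Lemma 2.** *Let $\tau\in\mathbb R^n$. (a) If $d\ge n-1$, then $H_n(\tau)\le\exp\big(-\frac{n-2}{2n}F(\tau)\big)$. (b) If $m\ge12$, then $H_n(\tau)\le\exp\big(-\frac m{8n}F(\tau)\big)$.*

**Proof.** (a) By continuity, assume that the $\tau_i$ are distinct. Let $M_k$ be the top left $k\times k$ corner of a Haar orthogonal conjugate of $\mathrm{diag}(e^{-\tau_i})$. Lemma 1 gives

$$H_n(\tau)=e^{-\frac{n-1}4\sum\tau_i}\,\mathbb E\prod_{k=1}^{n-1}(\det M_k)^{-1/2}.$$

The spectra of $M_n,\dots,M_1$ form a Markov chain [11]. From $x\in\mathbb R^k$, it moves to an interlacing $x'\in\mathbb R^{k-1}$ with the Dixon–Anderson density

$$K(x,x')=\frac{\Gamma(k/2)}{\pi^{k/2}}\prod_{i<j}|x'_i-x'_j|\prod_{i,j}|x_i-x'_j|^{-1/2}.$$

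Substitute $x_i=e^{a_i}$ and $x'_j=e^{b_j}$. The identity $|e^a-e^b|=e^{(a+b)/2}|a-b|S(a-b)$ yields

$$K(x,x')\prod_j(x'_j)^{-1/2}\,dx'=e^{\frac{k-2}4\sum b_j-\frac{k-1}4\sum a_i}\,e^{J(a,b)}K(a,b)\,db,$$

where $J(a,b)=F(b)-\frac12\sum_{i,j}\varphi(a_i-b_j)$. The first exponential telescopes over $k$ and cancels the prefactor. Thus

$$H_n(\tau)=\mathbb E\exp\sum_{k=2}^nJ(a^k,a^{k-1}),$$

where $a^n,\dots,a^1$ is the chain with kernel $K$ started at $a^n=-\tau$.

The product formula for $\sinh$ gives $\varphi(x)=\sum_{j\ge1}\log(1+x^2/(2\pi j)^2)$. Moreover,

$$\log(1+x^2/s^2)=2\int_0^\infty(1-\cos\xi x)\,e^{-s\xi}\,\frac{d\xi}{\xi}.$$

It follows that $\iint\varphi(x-x')\,d\nu\,d\nu\le0$ for every finitely supported signed measure $\nu$ of total mass zero. Fix $z\in\mathbb R$, and put $F_z(a)=F(a)-\sum_i\varphi(a_i-z)$. Taking $\nu=\sum\delta_{a_i}-\sum\delta_{b_j}-\delta_z$ and rearranging gives

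$$J(a,b)\le\tfrac12\big(F_z(b)-F_z(a)\big).$$

This telescopes too, and $F_z(a^1)\le0$. Hence $\log H_n(\tau)\le-\frac12F_z(-\tau)$. Averaging over the $n$ choices $z=-\tau_i$ proves (a).

(b) Split the rows uniformly at random into $\lceil n/(m+1)\rceil$ blocks whose sizes differ by at most one. Each size $s_I$ lies in $[m/2,m+1]$, so (a) applies to each block. By deletion and averaging over the partition,

$$-\log H_n(\tau)\ge\sum_I\frac{s_I-2}{2s_I}\cdot\frac{s_I(s_I-1)}{n(n-1)}F(\tau)\ge\frac m{8n}F(\tau).$$

The last step uses $(s_I-1)(s_I-2)\ge s_Im/4$. ∎

Lemma 2 handles patterns with many wrong labels. For a bounded number of wrong labels we compare directly with $\epsilon_n$.

**Lemma 3.** *Fix $\mu,\mu'\ne0$, and let $m=\min(n-1,d)$ be sufficiently large. Then:*

*(a) $\epsilon_{n-1}(\mu)\le C\epsilon_n(\mu)$;*

*(b) $\epsilon_n(2\mu)\le\epsilon_n(\mu)^2$;*

*(c) $O_{n+1}(\mu e_1+\mu'e_{n+1})\le Ce^{-cm}\epsilon_n(\mu)$.*

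**Proof.** (a) Write $u=(\sqrt{1-u_n^2}\,u',u_n)$, with $u'$ uniform on the smaller sphere and independent of $u_n$. With probability at least $1/2$ we have $u_n^2\le2/n$, and then $|h_k(u)-h_k(u')|\le2/n$ for $k<n$. The logarithm in (1) is bounded and Lipschitz on $[0,1]$, and the weights sum to at most $n$. Passing from $n-1$ to $n$ rows either increases the last weight by $1/2$ or adds one term. So the two versions of $\ell_\mu$ differ by at most $C$ on this event, which proves (a).

(b) Put $q_k=h_k/(1-h_k)$ and $\xi_k=\log(q_k-q_{k-1})$ for $k\le m$. Changing variables in the Dirichlet density shows that $\xi$ has density

$$\rho(\xi)\propto e^{\frac12\sum_k\xi_k}\prod_k\Big(1+\sum_{j\le k}e^{\xi_j}\Big)^{-w_k}.$$

This density is log-concave, and $e^{\ell_\mu}=\rho(\xi-\mu\mathbf 1)/\rho(\xi)$. Therefore

$$\epsilon_n(\mu)=\int\min\{\rho(\xi),\rho(\xi-\mu\mathbf 1)\}\,d\xi.$$

The integrand is jointly log-concave in $(\xi,\mu)$. Marginals of log-concave functions are log-concave [15], and $\epsilon_n(0)=1$, so (b) follows.

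(c) Call the two hypotheses $\mathbb P$ and $\mathbb P'$. Let $Q$ be the frame of the first $n$ rows, and let $\ell$ be its log likelihood ratio. Write $\epsilon=\epsilon_n(\mu)$, which is at most $1/2$ by Theorem 1.

*Step 1: confident mistakes are rare.* We claim that for $0<\eta\le|\mu|/2$,

$$\mathbb P(\ell>\eta m)+\mathbb P'(\ell<-\eta m)\le e^{-c\eta^2m}\epsilon.\tag{5}$$

Write $\ell_\mu=\mathrm{sign}(\mu)(U-m|\mu|/2)$, where

$$U=\sum_kw_k\psi(h_k),\qquad\psi(h)=\big|\log(1-(1-e^{-\mu})h)\big|.$$

We have $\psi(0)=0$ and $c\le\psi'\le C$ on $[0,1]$. With $\omega_j=\sum_{k\ge j}w_k\le n$,

$$\|\nabla U\|^2\le C\sum_{j\le m}u_j^2\omega_j^2\le Cn\sum_kw_kh_k\le CnU.$$

So $\sqrt U$ is $C\sqrt n$-Lipschitz on the sphere. The sets $\{\ell_\mu>\eta m\}$ and $\{\ell_\mu\le0\}$ are therefore at distance at least $c\eta\sqrt{m/n}$.

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality on the sphere [16] says that enlarging a set by geodesic distance $r$ increases $\Phi^{-1}$ of its measure by at least $r\sqrt{n-2}$. We also have $\mathbb P(\ell>0)\le1/2$, and $\Phi(-x-s)\le e^{-s^2/2}\Phi(-x)$ for $x,s\ge0$. Together these give

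$$\mathbb P(\ell>\eta m)\le e^{-c\eta^2m}\,\mathbb P(\ell>0).$$

Under $\mathbb P'$, the variable $-\ell$ has the law of $\ell_{-\mu}$, so the same argument applies. Adding the two bounds proves (5).

*Step 2: the last row gives a second test.* Take $\Sigma=I$ and $s=\lfloor m/2\rfloor$. Let $Y$ be the top left $n\times s$ block of the data, and let $x$ be the first $s$ entries of the last row. The statistic $q=x^\top(Y^\top Y)^{-1}x$ is a function of the frame of all $n+1$ rows.

Factor the top left $n\times m$ block of $G$ as $\tilde QT$. Under either hypothesis, $Q$ and $\tilde Q$ determine each other, and $T$ is independent of $\tilde Q$. Let $T_s$ be the $s\times s$ corner of $T$, and let $g$ be the first $s$ entries of the last row of $G$. Then $z=T_s^{-\top}g$ is independent of $Q$, and $\|z\|^2$ is distributed as a ratio $\chi^2_s/\chi^2_{n-s+1}$ of independent variables.

Under $\mathbb P$, we have $q=\|z\|^2$. Under $\mathbb P'$, let $v$ be the first row of $\tilde Q_{[s]}$, so $\|v\|\le1$. Then

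$$e^{-\mu'}q=z^\top\big(I+(e^\mu-1)vv^\top\big)^{-1}z,\qquad\big|e^{-\mu'}q-\|z\|^2\big|\le e^{|\mu|}\langle v,z\rangle^2.$$

The least singular value of a standard Gaussian $n\times s$ matrix is at least $\sqrt n-\sqrt s-r$ with probability at least $1-e^{-r^2/2}$ [17]. So, outside an event of probability $e^{-cn}$ that depends only on $T$, the variable $\langle v,z\rangle$ is conditionally centered Gaussian with variance at most $25/n$.

By Gaussian and chi-square tail bounds, $q(n-s+1)/s$ concentrates at $1$ under $\mathbb P$ and at $e^{\mu'}$ under $\mathbb P'$, conditionally on $Q$. Thresholding halfway between these values gives a test whose conditional errors are at most $Ce^{-c_0m}$, uniformly in $Q$, for some $c_0>0$.

*Step 3: combine the tests.* Decide by the sign of $\ell$ if $|\ell|>\eta m$, and by Step 2 otherwise. On $\{|\ell|\le\eta m\}$, each density of $Q$ is at most $e^{\eta m}$ times their minimum. The sum of the errors is therefore at most

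$$e^{-c\eta^2m}\epsilon+2Ce^{(\eta-c_0)m}\epsilon.$$

Take $\eta=\min(c_0,|\mu|)/2$. ∎

For $t,t'\in\{0,\lambda\}^n$, call $t'$ *near* $t$ if $t'-t$ is a constant vector, or a constant vector plus $\pm\lambda e_j$ for some $j$. Otherwise call it *far*.

**Lemma 4.** *If $N\ge2$ and $m\ge C\log N$, then $\sum_{t'\text{ far}}O_n(t'-t)\le e^{-cm}R$ for every $t$.*

**Proof.** Let $\tau=t'-t$, and suppose that its most frequent value occurs $n-r$ times. There are at most $3(2n)^r$ patterns with a given $r$. The number of pairs $i<j$ with $\tau_i\ne\tau_j$ is at least

$$\max\{r(n-r),\ rn/2\}.\tag{6}$$

After subtracting the most frequent value, $\tau$ has $r$ nonzero entries, each in $\{\pm\lambda,\pm2\lambda\}$. Fix an integer $r_0\ge2$ with $r_0\varphi(\lambda)\ge32\log\cosh(\lambda/2)$.

- If $r=1$, the nonzero entry is $\pm2\lambda$, since $t'$ is far. Lemma 3(b) and Theorem 1 give $O_n(\tau)\le4R^2\le Ce^{-cm}R$.
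- If $2\le r\le r_0$, delete all but two of the rows with nonzero entries. Apply Lemma 3(c), then 3(a) at most $r_0$ times, then 3(b) if needed. This gives $O_n(\tau)\le Ce^{-cm}R$.
- If $r>r_0$, then Lemma 2(b), (6) and the lower bound on $R$ give $O_n(\tau)\le e^{-mr\varphi(\lambda)/16}\le4e^{-mr\varphi(\lambda)/32}R$.

In all cases $O_n(\tau)\le Ce^{-cmr}R$. The sum is at most $CR\sum_{r\ge1}(2ne^{-cm})^r$. Taking the constant in $m\ge C\log N$ large enough proves the lemma. ∎

## D Proof of Theorem 2

**No labels.** An all-positive sample with covariance parameter $\beta I$ has the same law as an all-negative sample with parameter $I$, test point included. The two conditional errors sum to one, and each has weight $1/2$ in its balanced error. So $R_0\ge1/4$.

**Upper bounds when $m\ge C\log N$.** Let $t$ be the true pattern, and let $\bar t$ be $t$ with the test label switched. An error requires $p_{t'}\ge p_t$ for some $t'\in\mathcal T$ with $t'_n\ne t_n$. We apply a union bound and average over the test label. The pattern $\bar t$ contributes exactly $R$. The far patterns contribute at most $e^{-cm}R$, by Lemma 4. For any other near pattern,

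$$t'-t\ \text{equals a fixed nonzero value in at least } n-1\text{ coordinates.}\tag{7}$$

With two labels, $t'-t$ has two zero coordinates, so (7) is impossible. The error is at most $(1+e^{-cm})R$, and trivially $R_2\ge R$.

With one label, (7) forces $t'-t=\pm\lambda(\mathbf 1-e_1)$ and $t_2=\dots=t_n$. For a given $y$, this happens for at most one test label and one $t'$. The extra contribution is $\frac12\mathbb P(\ell_{\mp\lambda}>0)\le R$. When $d\ge N$, it equals $R/2$ by (4). This gives the factors $2$ and $3/2$.

**Upper bounds when $m<C\log N$.** For large $m$ we then have $m=d$ and $d^6\le N$. Keep the first $d^6$ training examples, to which the previous case applies. It suffices to show that their fully labeled minimax error $R'$ is at most $(1+o(1))R$.

In (1), take $n=d^6+1$ and $u=g/\|g\|$, and put $B=\sum_{j\le d}g_j^2$. Outside an event of probability $Ce^{-cd^{3/2}}=o(R)$, we have

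$$B\le d^{3/2},\qquad\big|\|g\|^2/n-1\big|\le d^{-2}.$$

Expanding the logarithms then gives

$$\ell_\lambda=-d\lambda/2+(1-e^{-\lambda})B/2+O(d^{-1/2}).$$

The main term is the log likelihood ratio of the two classes when $\Sigma$ is known. The corresponding Bayes error is at most $R$. Hence $R'\le(1+o(1))R$.

**Lower bound for one label.** Consider the training labels $(+,+,\dots,+)$ and $(+,-,\dots,-)$, which reveal the same first label. Together with the two test labels, they give four patterns. Up to additive constants these are

$$\lambda e_n,\qquad0,\qquad-\lambda e_1,\qquad-\lambda e_1-\lambda e_n,$$

with test labels $-,+,-,+$ respectively. Call their densities $\rho_1,\dots,\rho_4$. Averaging over the two training label vectors and applying Lemma 1(b) gives

$$R_1\ge\frac14\int(\rho_1+\rho_3)\wedge(\rho_2+\rho_4).$$

Apply the inequality $a\wedge b+a\wedge b'\le a+b\wedge b'$, once with $a=\rho_2$ and once with $a=\rho_3$. It shows that the integrand is at least

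$$\rho_1\wedge\rho_2+\rho_2\wedge\rho_3+\rho_3\wedge\rho_4-\rho_1\wedge\rho_3-\rho_2\wedge\rho_4.$$

Each positive term integrates to $\epsilon_n(\lambda)=2R$. Each negative term compares patterns that differ in two coordinates, so it integrates to at most $Ce^{-cm}R$ by Lemma 3(a, c). Thus $R_1\ge(3/2-Ce^{-cm})R$. ∎

## E Proof of Theorem 3

(a) Use the union bound of Appendix D. We only need to exclude near patterns satisfying (7). By symmetry, suppose that $t_i=0$ and $t'_i=\lambda$ for all $i\ne j$. Both patterns are nonconstant on the training set, so $t_j=\lambda$ and $t'_j=0$. Then $t'-t=\lambda\mathbf 1-2\lambda e_j$, which is far.

(b) Let $P$ be the law of $N$ independent $\mathcal N(0,I)$ vectors. For $b\in\{\beta,1/\beta\}$, let $P_b$ be the law obtained by giving one uniformly chosen vector covariance $bI$ instead. Then

$$\frac{dP_b}{dP}=\frac1N\sum_iL_b(X_i),$$

where $L_b$ is the likelihood ratio for one vector. Choose $p\in(1,2]$ with $p<\beta/(\beta-1)$, so that $\mathbb E_PL_b^p\le e^{Cd}$.

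The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum\zeta_i|^p\le2\sum\mathbb E|\zeta_i|^p$ for independent centered variables. It gives

$$\mathbb E_P\Big|\frac{dP_b}{dP}-1\Big|^p\le2N^{1-p}(1+e^{Cd}),$$

which tends to zero if $d\le c\log N$ with $c$ small. Hence $\|P_\beta-P_{1/\beta}\|_{TV}\to0$.

Now $P_\beta$ describes a positive majority with $\Sigma=I$, and $P_{1/\beta}$ describes a negative majority with $\Sigma=I/\beta$. A test input drawn from $\mathcal N(0,I)$ is positive in the first case and negative in the second. These two conditional errors sum to at least $1-o(1)$. So one of the balanced errors is at least $1/4-o(1)$, for some position of the minority example. ∎

## F Proof of Theorem 4

The lower bound follows from Theorem 1, because the error of $f_{\mathcal T}$ does not depend on $\Sigma$.

For the upper bound, note that the partial derivatives of the $k$-th log determinant in (2) are nonpositive and sum to $-k$. Since $\sum_kkw_k=nm/2$, we get $\|\nabla\mathcal L\|_1\le nm\le n^2$. For large $n$, rounding $\lambda$ to the grid therefore changes $\mathcal L(t)$ by at most $1$. So $p_{\hat t}\ge p_t/e$, and Markov's inequality with Lemma 2(a) gives

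$$\mathbb P_t(\hat t=t')\le\sqrt e\,\exp\Big(-\frac{n-2}{2n}F(t'-t)\Big).$$

Fix $\eta\in(0,\lambda)$. Let $t'\in\{0,\mu\}^n$ and $\tau=t'-t$.

If $|\mu-\lambda|\ge\eta$, then $|\tau_i-\tau_j|\ge\eta$ whenever $i$ and $j$ are in opposite true classes. So $F(\tau)\ge N_+N_-\varphi(\eta)$, and $N_+N_-/n\to\infty$. There are at most $n^32^n$ such patterns, so their total probability is $e^{-\omega(n)}$.

If $|\mu-\lambda|<\eta$, divide the indices into three groups: those labeled correctly by $t'$, and those with each of the two kinds of mistake. Indices in different groups have $|\tau_i-\tau_j|\ge\lambda-\eta$. Let the largest group have size $n-r$. If the test label is wrong, then $r\ge1$, since both classes occur.

There are at most $3n^3(2n)^r$ patterns with a given $r$. As in (6), the number of separated pairs is at least $n-1$ for $r\le3$, and at least $n+rn/4$ for $r\ge4$. Summing over $r$, the error is at most

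$$\exp\big(-(1-o(1))\,n\,\varphi(\lambda-\eta)/2\big).$$

Letting $\eta\to0$ completes the proof. ∎
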